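# Design-based theory for bounded pairwise comparisons under general randomization schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under complete randomization, a win statistic behaves to first order like an average treatment effect estimator applied to unit-level scores. We determine when this reduction survives a change of design. Potential outcomes are fixed, and the comparison function and inverse probability weights are bounded. The design is otherwise restricted only through its effective sample size $m$, defined by the largest eigenvalue of the covariance of the weights. The worst-case mean absolute error of the reduction equals the largest trace norm of an $m\times m$ comparison matrix divided by $m^2$, up to constant factors and an additive $O(m^{-1})$. This error is $o(m^{-1/2})$ if and only if the comparison function has finite scale-sensitive Vapnik–Chervonenkis dimension at every scale. When that condition fails, no other estimator removes the error: under a design sharing its first three moments with complete randomization, no estimator improves on the root-$N$ rate over a class of populations on which complete randomization gives rate $N$. When it holds, and the second moments of the design are known, we obtain first-order optimal linear calibration on $o(m^{1/2})$ covariates. Under nondegeneracy and a mild condition on the variance estimator, studentized inference for average treatment effects then carries over to pairwise comparisons.

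## 1 Introduction

Design-based theory for the average treatment effect now reaches well beyond complete randomization. The efficiency guarantee of Lin (2013) has counterparts for rerandomization (Li and Ding, 2020) and cluster randomization (Su and Ding, 2021). Middleton (2018) and Chang (2023) treat general designs through the covariance matrix of the weighted assignment indicators, and Harshaw et al. (2024) construct designs by controlling that matrix. Such generality is possible because the variance of a linear estimator involves only two moments of the assignment.

Generalized pairwise comparisons (Buyse, 2010; Pocock et al., 2012) have been studied one design at a time. Chen and Li (2026) give the finite-population theory under complete randomization. They show that two average scores per unit determine the leading variance, with no structural restriction on the comparison function, and they derive the optimal linear adjustment from those scores. Bloznelis and Götze (2001) give related decompositions for simple random sampling. Under sampling models, recent work covers covariate adjustment (Lou et al., 2026; Zhang et al., 2026), cluster randomization (Fang et al., 2026), and clustered or weakly dependent U-statistics (Tsyawo, 2026).

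A general theory faces a specific obstacle. A pairwise estimator is quadratic in the assignment, so its variance involves four units at a time. The usual arguments control these fourth moments through exchangeability, independence or mixing. A design optimized for covariate balance need have none of these properties, and its fourth moments may be unavailable. This leads to two questions: *for which comparison functions do the second moments of a design suffice to reduce pairwise comparisons to an average treatment effect, and how large is the error of that reduction?*

We answer both for bounded comparison functions and bounded weights. Theorem 1 identifies the order of the worst-case error for each comparison function and effective sample size $m$, up to an additive $O(m^{-1})$. Theorem 2 shows that this error is $o(m^{-1/2})$ exactly when the comparison function has finite dimension at every scale, in the sense of learning theory. Lexicographic rules with margins satisfy this condition. Comparison at the last common visit does not, if the number of visits is unrestricted. Theorem 3 shows that when the condition fails, every estimator is affected. Theorems 4 and 5 give the consequences for calibration and inference. The proofs use the partition theorem of Marcus, Spielman and Srivastava (2015), the Gaussian rounding of Krivine (1979), and packing arguments of Haussler (1995) and Alon et al. (1997).

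## 2 Generalized pairwise comparisons under a general design

### 2.1 Set-up and estimand

There are $N$ units with fixed potential outcomes $Y_i(1),Y_i(0)$ in a set $\mathcal Y$. A comparison function is a map $w:\mathcal Y\times\mathcal Y\to[0,1]$; any bounded rule can be rescaled to this range. Let $W$ be the $N\times N$ matrix with entries $W_{ij}=w\{Y_i(1),Y_j(0)\}$. Following Chen and Li (2026), the estimand is
$$
\lambda=\frac1{N(N-1)}\sum_{i\ne j}W_{ij}.
$$
It differs from $\lambda^\dagger=N^{-2}\sum_{i,j}W_{ij}$ by at most $1/N$.

At most one potential outcome of each unit is observed. We describe the design by two random weight vectors $\alpha,\beta\in\mathbb R^N$. The standard choice is $\alpha_i=A_i/\pi_i$ and $\beta_i=(1-A_i)/(1-\pi_i)$, where $A_i$ is the treatment indicator and $\pi_i=\mathbb P(A_i=1)$.

**Condition 1.** Each $\alpha_i$ and $\beta_i$ has mean one and lies in $[0,B]$, where $B\ge2$. Moreover, $\alpha_i=0$ unless $Y_i(1)$ is observed, and $\beta_i=0$ unless $Y_i(0)$ is observed.

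**Condition 2.** For an integer $2\le m\le N$, and with $\kappa=N/m$, we have $\operatorname{cov}(\alpha)\preceq\kappa I$ and $\operatorname{cov}(\beta)\preceq\kappa I$.

Condition 2 says that the weighted mean in either arm has variance at most $1/m$ for any outcome with unit mean square. We therefore call $m$ the *effective sample size*. Measuring a design by this eigenvalue goes back to Efron (1971); see also Chang (2023).

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The trace norm $\|\cdot\|_*$ is the sum of the singular values. Constants denoted by $C$ depend only on $B$, which is fixed in all limits.

### 2.2 Examples of designs

Table 1 lists designs satisfying both conditions. In each case, $m$ may be taken as the integer part of $N$ divided by the stated bound.

**Table 1.** Bounds on the covariance of the weights. All probabilities used for weighting are at least $1/B$.

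| Design | Bound | Reason |
|---|---|---|
| Complete, stratified or paired randomization | $2B$ | Hypergeometric covariances |
| The same, applied to clusters of size at most $s$ | $2Bs$ | Each weight is repeated at most $s$ times |
| Equal-arm rerandomization, symmetric in the arms, with acceptance probability $p$ | $2/p$ | Conditioning inflates second moments by at most $1/p$ |
| Gram–Schmidt walk with parameter $\phi$ | $1/\phi$ | Inequality (4) below |
| Sequential adaptive assignment, weighted by conditional probabilities | $B$ | Centered weights are martingale differences |
| Two exposure levels under interference, each unit's exposure dependent on those of at most $s$ units, itself included | $Bs$ | Absolute row sums |

### 2.3 The unadjusted estimator and its linearization error

The unadjusted estimator is
$$
\widehat\lambda=\frac{\sum_{i,j}\alpha_i\beta_jW_{ij}}{(\sum_i\alpha_i)(\sum_j\beta_j)}.
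$$
Here and below, a weighted average with zero total weight is set to $1/2$. With the standard weights and constant $\pi_i$, this is the ordinary mean over treated–control pairs.

Define the position-specific scores
$$
f_i=\frac1N\sum_jW_{ij}-\lambda^\dagger,\qquad g_j=\frac1N\sum_iW_{ij}-\lambda^\dagger .
$$
They agree with those of Chen and Li (2026) up to $O(N^{-1})$. Define $L$ and $R$ by
$$
\widehat\lambda-\lambda=L+R,\qquad L=\frac1N\sum_i(\alpha_if_i+\beta_ig_i). \tag{1}
$$
The term $L$ is the error of the Horvitz–Thompson estimator of the average treatment effect when the potential outcomes are $f_i$ and $-g_i$. It has mean zero and variance at most $4/m$. The question is whether $R$ is negligible on the scale $m^{-1/2}$.

A *comparison matrix* is any matrix with entries $w(y_i,y'_j)$, where $y_i,y'_j\in\mathcal Y$ and repetitions are allowed. Put
$$
\nu_w(m)=m^{-2}\sup\{\|M\|_*: M\text{ is an }m\times m\text{ comparison matrix}\}.
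$$
This quantity depends on $w$ and $m$ alone, and it never exceeds $m^{-1/2}$.

**Theorem 1.** *For every comparison function $w$ and every $m\ge2$,*
$$
\frac{\nu_w(m)}8-\frac Cm\ \le\ \sup|\mathbb E\widehat\lambda-\lambda|\ \le\ \sup\mathbb E|R|\ \le\ 9(1+B^{1/2})^2\,\nu_w(m)+\frac Cm, \tag{2}
$$
*where the suprema run over all $N$, all populations and all designs satisfying Conditions 1 and 2. The lower bound on $\sup\mathbb E|R|$ still holds when only designs with pairwise independent fair assignments are allowed.*

The proof is in §S2. The upper bound requires no third or fourth moments of the design, and it allows some treated–control pairs never to be observed. Expanding $W$ directly in singular vectors would give a bound of order $\kappa\nu_w(N)$, which can exceed $m^{-1/2}$ when $\kappa$ grows. To obtain the sharp order, we partition the units into $O(\kappa)$ groups, within each of which the weights have bounded covariance.

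## 3 A dichotomy for comparison functions

### 3.1 Rates for common rules

Call $w$ an *order rule with $k$ tests* if it is a function of $k$ indicators $\mathbb 1\{\varphi_l(y)>\psi_l(y')\}$, where $\varphi_l,\psi_l$ are extended-real-valued. Lexicographic rules with margins, Pareto dominance and majority rules on $q$ components are order rules with $2q$ tests. The death-then-first-hospitalization rule of Pocock et al. (2012) is an order rule with four tests, if the censored record is taken as the outcome.

The Vapnik–Chervonenkis (VC) dimension of a binary rule is the supremum of those $n$ for which some comparison matrix with $n$ columns contains all $2^n$ binary rows.

**Proposition 1.** *Let $m\ge2$.*

*(a) For the Mann–Whitney rule $\mathbb 1(y>y')+\mathbb 1(y=y')/2$ on $\mathbb R$, we have $\nu_w(m)\asymp(\log m)/m$.*

*(b) For an order rule with $k$ tests, $\nu_w(m)\le(2\lceil\log_22m\rceil+1)^k/m$.*

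*(c) If every rule $\mathbb 1(w>t)$ has VC dimension at most $d$, where $d\ge2$, then $\nu_w(m)\le Cm^{-1/2-1/(2d)}$. For each such $d$, some binary rule of VC dimension at most $d$ attains this order.*

The proof, in §S3, uses standard matrix estimates. The logarithm in (a) is that of the triangular projection (Kwapień and Pełczyński, 1970). Parts (b) and (c) parallel discrepancy bounds of Matoušek, Nikolov and Talwar (2020) and Matoušek (1995). Combined with Theorem 1, part (b) shows that the usual clinical rules have a remainder within a power of $\log m$ of $1/m$ under every design in Table 1.

### 3.2 A necessary and sufficient condition

For $\gamma>0$, let $d_\gamma(w)$ be the supremum of those $n$ with the following property. There are $y'_1,\dots,y'_n$ and a level $t$ such that, for every $b\in\{0,1\}^n$, some $y$ satisfies
$$
w(y,y'_j)\ge t+\gamma\ \text{ if }b_j=1,\qquad w(y,y'_j)\le t-\gamma\ \text{ if }b_j=0 .
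$$
This is the scale-sensitive dimension $V_\gamma$ of Alon et al. (1997). Call $w$ *tame* if $d_\gamma(w)<\infty$ for every $\gamma>0$. A rule with finitely many values, such as win, tie and loss, is tame exactly when each $\mathbb 1(w>t)$ has finite VC dimension.

**Theorem 2.** *For a fixed comparison function $w$, the following are equivalent.*

*(i) The function $w$ is tame.*

*(ii) $m^{1/2}\nu_w(m)\to0$.*

*(iii) Along every sequence of populations and designs satisfying Conditions 1 and 2 with $m\to\infty$, we have $\widehat\lambda-\lambda=L+o_{\mathbb P}(m^{-1/2})$.*

The proof is in §S4. Statement (iii) does not require the populations to converge.

**Remark 1.** Rules that are not tame arise naturally. Let an outcome consist of a last visit $c$ and measurements $x(1),\dots,x(c)$. Compare two units by the Mann–Whitney rule at their last common visit, as in the longitudinal tier of Finkelstein and Schoenfeld (1999). Take $y'_j$ to have last visit $j$ and $x'(s)=s$. Take $y$ to have last visit $n$ and $x(s)=s+b_s$. Then $w(y,y'_j)=(1+b_j)/2$, so $d_{1/4}(w)=\infty$. These paths are nondecreasing, so the same conclusion holds for recurrent event counts. With a fixed maximum number of visits, the rule is an order rule and is tame.

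### 3.3 Why changing the estimator cannot help

Let $N=2^n$, $n\ge2$, and label the units by the vectors of $\mathbb F_2^n$. The *Hadamard design* sets
$$
A_i=h\cdot i+e\pmod 2,
$$
where $h$ is a uniform nonzero vector and $e$ is an independent fair bit. Bailey and Nelson (2003) proposed randomization of this type as a restriction of permuted blocks.

The design treats exactly $N/2$ units. It is invariant under the affine group, which is transitive on ordered triples of distinct units. Any three assignments therefore have the same joint law as under balanced complete randomization. In particular, with the standard weights, both designs have $B=2$, $m=N-1$ and the same $\operatorname{var}(L)$, and $\widehat\lambda$ is unbiased under both.

**Theorem 3.** *Suppose $w$ is not tame. There is a constant $C_w$ such that, for every $\theta\in[0,1/2]$ and all large $N=2^n$, there are finite sets $\mathcal P_N$ of populations with the following properties under the Hadamard design.*

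*(a) If $\theta=0$, every population in $\mathcal P_N$ has $|f_i|,|g_i|\le1/N$ for all $i$. If $\theta>0$, every population in $\mathcal P_N$ has $\theta/C_w\le N\operatorname{var}(L)\le\theta$.*

*(b) For every sequence of estimators $\widetilde\lambda$ based on the assignment and observed outcomes, and every $t>0$,*
$$
\limsup_{N\to\infty}\ \min_{\mathcal P_N}\ \mathbb P\big(|\widetilde\lambda-\lambda|\le tN^{-1/2}\big)\le C_wt .
$$

The proof is in §S5. Under balanced complete randomization, Proposition 1 of Chen and Li (2026) gives $\operatorname{var}(\widehat\lambda)=\operatorname{var}(L)+O(N^{-2})$ uniformly over bounded rules. For $\theta=0$, the minimax squared error over $\mathcal P_N$ is thus $O(N^{-2})$ under complete randomization. It is at least of order $N^{-1}$ under the Hadamard design.

The case $\theta>0$ shows that degeneracy is not the cause. The linear term then has variance of exact order $1/N$. Yet any interval with half-width at most $2\operatorname{var}(L)^{1/2}$ has limiting worst-case coverage at most $2C_w\theta^{1/2}$, which can be made arbitrarily small.

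## 4 Covariate adjustment and statistical inference

### 4.1 Optimal calibration under a general design

Let $X_i\in\mathbb R^{d_x}$ be fixed covariates, and let
$$
\Delta=\frac1N\sum_i(\alpha_i-\beta_i)(X_i-\overline X)
$$
be their imbalance, which has mean zero. Suppose the joint covariance matrix of $(\alpha,\beta)$ is known. Discard the directions of $\Delta$ with zero variance, and standardize the rest to a vector $Z$ with identity covariance.

Put $a_i=\operatorname{cov}(Z,\alpha_i)$ and $b_i=\operatorname{cov}(Z,\beta_i)$. The best linear correction of $L$ is $L^*=L-Z^\top c^*$, where
$$
c^*=\operatorname{cov}(Z,L)=\frac1N\sum_i(a_if_i+b_ig_i).
$$
This is the design-optimal coefficient studied for linear estimands by Middleton (2018) and Chang (2023). Here the scores are themselves unobserved, even within a unit's own arm. We estimate them by
$$
\widehat f_i=\frac{\sum_j\beta_jW_{ij}}{\sum_j\beta_j}-\widehat\lambda,\qquad
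\widehat g_j=\frac{\sum_i\alpha_iW_{ij}}{\sum_i\alpha_i}-\widehat\lambda ,
$$
which are observed when $\alpha_i>0$ and $\beta_j>0$, respectively. Set
$$
\widehat c=\frac1N\sum_i(\alpha_ia_i\widehat f_i+\beta_ib_i\widehat g_i),\qquad
\widehat\lambda^*=\widehat\lambda-Z^\top\widehat c. \tag{3}
$$

**Theorem 4.** *Under Conditions 1 and 2, for any covariates and any comparison function,*
$$
\mathbb E|\widehat\lambda^*-\lambda-L^*|\le C\Big\{\nu_w(m)+\frac{1+d_x}m\Big\},
$$
*and*
$$
\operatorname{var}(L^*)=\min_c\operatorname{var}(L-\Delta^\top c)=\operatorname{var}(L)-\|c^*\|^2 .
$$
*If $w$ is fixed and tame, $m\to\infty$ and $d_x=o(m^{1/2})$, the first bound is $o(m^{-1/2})$.*

The proof is in §S6. For tame rules, calibration therefore never increases the variance of the leading term, under any design covered by the theorem. No moment or rank condition on the covariates is needed. Under complete randomization, the minimization is the one solved by Chen and Li (2026).

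### 4.2 Adjustment by design

Let $X$ be the covariate matrix, let $\xi=\max_i\|X_i\|>0$, and put $z_i=2A_i-1$. Harshaw et al. (2024) prove that their Gram–Schmidt walk design with parameter $\phi\in(0,1)$ satisfies $\mathbb Ez=0$ and
$$
\operatorname{cov}(z)\preceq\{\phi I+(1-\phi)\xi^{-2}XX^\top\}^{-1}. \tag{4}
$$

**Corollary 1.** *Use this design with the standard weights, and let $m=\lfloor\phi N\rfloor\ge2$. For covariates of any dimension, (1) holds with $\mathbb E|R|\le C\{\nu_w(m)+1/m\}$ and*
$$
N\operatorname{var}(L)\le\min_c\Big\{\frac{\|f-g-Xc\|^2}{\phi N}+\frac{\xi^2\|c\|^2}{(1-\phi)N}\Big\}.
$$
*For fixed $\phi$ and $w$, the bias of $\widehat\lambda$ is $o(N^{-1/2})$ uniformly over populations and covariate matrices if and only if $w$ is tame.*

The proof is in §S6. A single design thus performs ridge adjustment for every tame rule, without the rule being specified in advance. The counterexample for the other rules uses a covariate matrix of rank $N/2$.

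### 4.3 An observable criterion

A rule that is not tame may still be well behaved on the population at hand, and the data can certify this. The matrix $\widehat W=(\alpha_i\beta_jW_{ij})$ is observed. With $\widehat s_1\ge\widehat s_2\ge\cdots$ denoting its singular values, put
$$
\widehat\delta=\frac1{Nm^{1/2}}\sum_{l\le m}\widehat s_l+\frac1N\Big(\sum_{l>m}\widehat s_l^{\,2}\Big)^{1/2}.
$$

**Proposition 2.** *Under Conditions 1 and 2, for every comparison function and every $t\ge1$,*
$$
\mathbb P\{m^{1/2}|R|>t(\widehat\delta+m^{-1/2})\}\le Ct^{-1/2}.
$$
*If $w$ is fixed and tame, then $\widehat\delta\to0$ as $m\to\infty$, uniformly over populations and realized weights.*

The proof is in §S7.

### 4.4 Transferring variance estimators and intervals

Consider a variance estimator for the linear problem, of the form
$$
\widehat V(f,g)=(f^\top,g^\top)\,\Omega\,(f^\top,g^\top)^\top .
$$
The symmetric matrix $\Omega$ may depend on the assignment and the covariates. It involves $f_i$ only when $\alpha_i>0$, and $g_i$ only when $\beta_i>0$.

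**Condition 3.** $\|\Omega\|=O_{\mathbb P}\{(Nm)^{-1}\}$, and $m\widehat V(f,g)$ is positive and bounded away from zero in probability.

The norm bound holds for Neyman's estimator and its stratified and paired versions. It holds for versions using within-arm least squares residuals when $d_x=o(N)$. It also holds for sums of squared weighted cluster totals when cluster sizes are $O(\kappa)$. The second requirement is nondegeneracy on the scale $m^{-1/2}$.

**Theorem 5.** *Suppose Conditions 1–3 hold, $m\to\infty$ and $d_x=o(m^{1/2})$. Suppose also that $w$ is fixed and tame or, more generally, that $\widehat\delta\to0$ in probability. Then*
$$
\frac{\widehat\lambda^*-\lambda}{\widehat V(\widehat f,\widehat g)^{1/2}}-\frac{L^*}{\widehat V(f,g)^{1/2}}\longrightarrow0\quad\text{in probability}.
$$
*Taking $d_x=0$ gives the same conclusion for $\widehat\lambda$ and $L$, without knowledge of the design covariance.*

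The proof is in §S7. The second ratio is a studentized statistic for an average treatment effect with fixed, bounded potential outcomes. Any limit law established for it, Gaussian or not, also holds for the first ratio. When that law is continuous, intervals with a fixed critical value have the same limiting coverage in the two problems.

**Remark 2.** Exchanging the arguments of $w$ leaves $\nu_w$ unchanged. For a tame rule, the win and loss probabilities can therefore be linearized jointly. This covers the net benefit. By the delta method, it also covers the log win ratio when both probabilities stay away from zero.

## 5 Discussion

Complete randomization makes every bounded pairwise estimator linear to first order. That property depends on more than the first three moments of the design. Among designs controlled only through bounded weights and their covariance, it holds uniformly for the tame rules and for no others. For those rules, a new design requires only an analysis of the linear problem.

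The results have three main limits. They bound the remainder in mean absolute value and do not assert an expansion of the mean squared error. They transfer a central limit theorem for the linear term but do not supply one, since second moments alone cannot. They also require bounded comparisons and bounded weights, which excludes vanishing exposure probabilities. Finding the analogue of (2) for unbounded weights is a natural next problem.

## Supplementary material

### S1 Preliminary bounds

Put $u=\alpha-\mathbf 1$ and $v=\beta-\mathbf 1$. Bars denote averages of coordinates, and $\langle M,U\rangle=\sum_{ij}M_{ij}U_{ij}$. For any fixed matrix $M$ with $N$ columns, Conditions 1 and 2 give
$$
\mathbb E\|Mu\|^2,\ \mathbb E\|Mv\|^2\le\kappa\|M\|_F^2,\qquad \|u\|,\ \|\alpha\|\le BN^{1/2}. \tag{S1}
$$
We use the inequalities $|\langle M,U\rangle|\le\|M\|_*\|U\|$ and $\|M\|_*\le\operatorname{rank}(M)^{1/2}\|M\|_F$. Deleting rows or columns cannot increase the trace norm.

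**Lemma S1.** *Let $Q=u^\top Wv/N^2$. Then $\mathbb E|R-Q|\le C/m$. For every $i$, we also have $\mathbb E(\widehat f_i-f_i)^2+\mathbb E(\widehat g_i-g_i)^2\le C/m$.*

*Proof.* Let $\epsilon=W-\lambda^\dagger\mathbf 1\mathbf 1^\top$ and $T=\alpha^\top\epsilon\beta/N^2$. Expanding the weights gives
$$
T=L+u^\top\epsilon v/N^2=L+Q-\lambda^\dagger\bar u\bar v .
$$
Let $D=1-\bar\alpha\bar\beta=-\bar u-\bar\alpha\bar v$. By (S1), $\mathbb E\bar u^2$ and $\mathbb E\bar v^2$ are at most $1/m$, $\mathbb EL^2\le4/m$, and $\mathbb E(u^\top\epsilon v/N^2)^2\le B^2/m$. Hence $\mathbb ET^2+\mathbb ED^2\le C/m$.

The identity $T=\bar\alpha\bar\beta(\widehat\lambda-\lambda^\dagger)$ holds even if an arm is empty. Thus $\widehat\lambda-\lambda^\dagger=T+D(\widehat\lambda-\lambda^\dagger)$. Since $|\widehat\lambda-\lambda^\dagger|\le1$, it follows that $|\widehat\lambda-\lambda^\dagger|\le|T|+|D|$. Consequently,
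$$
|R-Q|\le N^{-1}+|\bar u\bar v|+|D|(|T|+|D|),
$$
and the Cauchy–Schwarz inequality gives the first claim.

Let $r_i=\widehat f_i+\widehat\lambda\in[0,1]$. Then $\bar\beta r_i=(W\beta)_i/N$, so
$$
\widehat f_i-f_i=-\bar vr_i+(Wv)_i/N-(\widehat\lambda-\lambda^\dagger).
$$
Each term has second moment at most $C/m$. The argument for $\widehat g_i$ is symmetric. ∎

### S2 Proof of Theorem 1

The middle inequality in (2) follows from $\mathbb EL=0$. By Lemma S1, it suffices to prove the other bounds for $Q$.

*Upper bound.* We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). If $\sum_ix_ix_i^\top=I$ and $\|x_i\|^2\le\delta$ for all $i$, then for every positive integer $r$ the indices can be partitioned into $r$ sets $S$, each satisfying
$$
\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le(r^{-1/2}+\delta^{1/2})^2 .
$$
The conclusion also holds when $\sum_ix_ix_i^\top\preceq I$. To see this, add short vectors to complete the identity, and discard them after partitioning.

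Apply the result to the columns of $\{\operatorname{cov}(\alpha)/\kappa\}^{1/2}$, with $r=\lceil\kappa\rceil$. Since $\operatorname{var}(\alpha_i)\le B$, we may take $\delta=B/\kappa$. A Gram matrix has the same norm as the corresponding sum of outer products. Hence every part satisfies
$$
\|\operatorname{cov}(u_S)\|\le(1+B^{1/2})^2 .
$$
Split each part into $\lceil|S|/m\rceil$ pieces of size at most $m$. This preserves the covariance bound and produces at most $\kappa+r\le3\kappa$ pieces. Construct a second partition in the same way for $v$.

Take pieces $S$ and $S'$ from the two partitions, and a singular value decomposition $W_{SS'}=\sum_ls_lp_lq_l^\top$. By the Cauchy–Schwarz inequality,
$$
\mathbb E|u_S^\top W_{SS'}v_{S'}|\le\sum_ls_l\{\mathbb E(p_l^\top u_S)^2\,\mathbb E(q_l^\top v_{S'})^2\}^{1/2}\le(1+B^{1/2})^2\|W_{SS'}\|_* .
$$
The block $W_{SS'}$ is a submatrix of an $m\times m$ comparison matrix, so its trace norm is at most $m^2\nu_w(m)$. Sum over at most $9\kappa^2$ blocks and divide by $N^2=\kappa^2m^2$. This gives $\mathbb E|Q|\le9(1+B^{1/2})^2\nu_w(m)$.

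*Lower bound.* Let $M=\{w(y_i,y'_j)\}$ be $m\times m$. Choose an orthogonal $U$ with $\langle M,U\rangle=\|M\|_*$. Take $N=2m$. For $i,j\le m$, give unit $i$ the treated and control outcomes $(y_i,y'_1)$, and give unit $m+j$ the outcomes $(y_1,y'_j)$. Then $W_{i,m+j}=M_{ij}$ and $W_{m+j,i}=M_{11}$.

We build the design by Krivine's rounding. Put $c_0=\log(1+\sqrt2)$ and $K_{ij}=\sin(c_0U_{ij})$. The operator norm is submultiplicative under entrywise products, so the sine series gives $\|K\|\le\sinh c_0=1$. There is therefore a centered Gaussian vector in $\mathbb R^{2m}$ whose covariance has identity diagonal blocks and upper right block $K$.

Let $z$ be its vector of signs. Signs of standard normals with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Since $|c_0U_{ij}|<\pi/2$,
$$
\operatorname{cov}(z)=\begin{pmatrix}I&c_1U\\c_1U^\top&I\end{pmatrix},\qquad c_1=\frac{2c_0}\pi\in(1/2,1).
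$$
The weights $\alpha=\mathbf 1+z$ and $\beta=\mathbf 1-z$ satisfy Conditions 1 and 2 with $B=\kappa=2$. Moreover,
$$
-4m^2\,\mathbb EQ=\operatorname{tr}W+c_1\|M\|_*+c_1M_{11}\mathbf 1^\top U\mathbf 1 .
$$
Here $0\le\operatorname{tr}W\le2m$ and $|\mathbf 1^\top U\mathbf 1|\le m$. Thus $|\mathbb EQ|\ge\|M\|_*/(8m^2)-3/(4m)$. Taking the supremum over $M$ proves the lower bound.

The same inequality holds for the design built from $-U$. The equal mixture of the two designs has $\operatorname{cov}(z)=I$, so its assignments are pairwise independent. Its value of $\mathbb E|Q|$ obeys the same lower bound. ∎

### S3 Proof of Proposition 1

*Parts (a) and (b).* Let $\Gamma(M)$ be the infimum of $\max_i\|p_i\|\max_j\|q_j\|$ over factorizations $M_{ij}=p_i^\top q_j$. Direct sums show that $\Gamma$ is subadditive. Tensor products show that it is submultiplicative under entrywise products. For an $m\times m$ matrix, $\|M\|_*\le m\Gamma(M)$.

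Consider one order test. Replace its at most $2m$ distinct values by their ranks, written with $\ell=\lceil\log_22m\rceil$ binary digits. The test is the sum over $l\le\ell$ of the indicator that the first $l-1$ digits agree and the $l$th digits are $1$ and $0$, respectively. Each summand factors through coordinate vectors indexed by the prefix, or zero vectors. The test therefore has $\Gamma\le\ell$, and its complement has $\Gamma\le\ell+1$.

Expanding an order rule over the $2^k$ possible test results gives $\Gamma\le(2\ell+1)^k$, which proves (b). The Mann–Whitney rule equals $\{1+\mathbb 1(y>y')-\mathbb 1(-y>-y')\}/2$, so it has $\Gamma\le\ell+1/2$.

For the lower bound in (a), take $y_i=i$ and $y'_j=j-1/2$. Let $U_{ij}=1/(i-j)$ off the diagonal and $U_{ii}=0$. Hilbert's inequality gives $\|U\|\le\pi$. Therefore
$$
\pi\|M\|_*\ge\langle M,U\rangle=\sum_{l=1}^{m}\frac{m-l}{l}=m\sum_{l=2}^m\frac1l .
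$$

*Part (c).* Since $w=\int_0^1\mathbb 1(w>t)\,dt$, it suffices to bound binary rules. Haussler (1995) shows that a family of binary vectors of VC dimension at most $d$, any two differing in at least a fraction $\delta$ of their coordinates, has at most $e(d+1)(2e/\delta)^d\le(C/\delta)^d$ members.

Replace each row of $M$ by its nearest member in a maximal such family of rows. The resulting matrix has rank at most $(C/\delta)^d$ and squared Frobenius error at most $m^2\delta$. Thus the singular values of $M$ satisfy $\sum_{l>k}s_l^2\le Cm^2k^{-1/d}$ for all $k\ge1$. It follows that
$$
\sum_{k<l\le2k}s_l\le Cmk^{1/2-1/(2d)}.
$$
The exponent is at least $1/4$. Summing over dyadic $k\le m$ and adding $s_1\le m$ proves the upper bound.

For sharpness, let $\mathcal Y$ be the disjoint union of the $d$-dimensional projective spaces over $\mathbb F_q$, for $q=2,4,8,\dots$. Set $w(y,y')=1$ if both points lie in the same space and $y\cdot y'=0$, and set it to zero otherwise. A shattered set must be linearly independent and lie in a hyperplane, so it has at most $d$ points.

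The comparison matrix of one space has between $q^d$ and $2q^d$ rows. It satisfies
$$
MM^\top=q^{d-1}I+\frac{q^{d-1}-1}{q-1}\mathbf 1\mathbf 1^\top .
$$
Its trace norm is therefore at least $q^{d+(d-1)/2}$. Choose the largest $q$ with $2q^d\le m$, and pad the matrix to size $m$. This gives $\nu_w(m)\ge c_dm^{-1/2-1/(2d)}$ for some $c_d>0$ and all $m\ge2^{d+1}$. ∎

### S4 Proof of Theorem 2

The following lemma adapts the counting argument of Alon et al. (1997); see also Mendelson and Vershynin (2003).

**Lemma S2.** *(a) If $w$ is tame, then for every $\delta>0$ there is $K(\delta)<\infty$ with the following property. Every $n\times n$ comparison matrix is within Frobenius distance $n\delta$ of a matrix of rank at most $K(\delta)$ with entries in $[0,1]$.*

*(b) If $w$ is not tame, there is $\gamma>0$ with the following property. For every $n$ and $\eta>0$, there are $t_0,t_1\in[0,1]$ with $t_1-t_0\ge\gamma$ such that, for every binary $n\times n$ matrix $P$, some comparison matrix has all entries within $\eta$ of $t_0+(t_1-t_0)P_{ij}$.*

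*Proof.* We first prove a claim. Suppose that, for some $c,\gamma>0$ and arbitrarily large $\ell$, a comparison matrix has $\ell$ columns and at least $e^{c\ell}$ rows, any two of which differ by at least $2\gamma$ in some column. Then, for every $n$ and $0<\eta\le\gamma$, there are $n$ columns and two levels with $t_1-t_0\ge\gamma$ such that every vector in $\{t_0,t_1\}^n$ is matched on those columns, within $\eta$, by some row.

Round all entries down to multiples of $\eta$, leaving $r\le1+1/\eta$ possible values. Any two rounded rows still differ by at least $\gamma$ somewhere. A *cube* of a nonempty set $F$ of rounded rows is a set $J$ of columns, together with two values at distance at least $\gamma$ for each $j\in J$, such that all $2^{|J|}$ combinations occur in $F$. The empty set counts as a cube.

We show by induction that $|F|\ge(3\ell r^2)^k$ implies that $F$ has at least $2^k$ cubes. This is clear for $k=0$. For $k\ge1$, form at least $|F|/3$ disjoint pairs of rows. Label each pair by a separating column and its two values there. At least $(3\ell r^2)^{k-1}$ pairs share a label $(j,t,t')$.

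Let $F_t$ and $F_{t'}$ be the rows taking these values in column $j$. Each has at least $2^{k-1}$ cubes, none involving $j$. Every cube of either set is a cube of $F$. A cube of both yields one further cube of $F$, by adjoining $(j,t,t')$. This completes the induction.

The full set of rows thus has at least $2^{\lfloor c\ell/\log(3\ell r^2)\rfloor}$ cubes. At most $(1+\ell r^2)^{nr^2}$ cubes have fewer than $nr^2$ columns, and this bound is polynomial in $\ell$. For large $\ell$, some cube therefore has at least $nr^2$ columns. Among them, $n$ share the same two values. This proves the claim.

If $d_\gamma(w)=\infty$, the hypothesis of the claim holds with $2^\ell$ rows. Part (b) follows.

For (a), suppose comparison matrices contain arbitrarily large numbers $K$ of rows at pairwise mean squared distance at least $\delta^2$. Two such rows differ by at least $\delta/2$ in at least a fraction $\delta^2/2$ of the columns. Sample $\ell=\lceil4\delta^{-2}\log K\rceil$ columns with replacement. The probability that some pair is left unseparated is at most $\binom K2e^{-\ell\delta^2/2}<1$.

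The claim then applies with $\gamma=\delta/4$ and $c=\delta^2/8$. Taking $\eta=\gamma/4$ gives $d_{\gamma/4}(w)=\infty$, contrary to tameness. Hence $K$ is bounded by some $K(\delta)$. Replacing each row by its nearest member in a maximal separated family proves (a). ∎

If $w$ is tame, Lemma S2(a) gives $\|M\|_*\le mK(\delta)^{1/2}+m^{3/2}\delta$ for every $m\times m$ comparison matrix and every $\delta>0$. Thus (i) implies (ii). Theorem 1 shows that (ii) implies (iii).

If $w$ is not tame, apply Theorem 3 with $\theta=0$, $\widetilde\lambda=\widehat\lambda$ and $t<1/C_w$. Along suitable populations, $L=O(N^{-1})$ while $\widehat\lambda-\lambda$ is not $o_{\mathbb P}(N^{-1/2})$. Hence (iii) fails. The proof of Theorem 3 does not use Theorem 2. ∎

### S5 Proof of Theorem 3

We construct a random population, independent of the assignment. The construction must ensure that the observed outcomes reveal nothing about unobserved comparisons, although the analyst knows $w$.

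*Step 1: the comparison pattern.* Let $\zeta(x)$, $x\in\mathbb F_2^n$, be independent fair bits. Fix a set $S_0$ of $\lfloor\theta N\rfloor$ units, and put $\theta_N=|S_0|/N$. Define
$$
P_{ij}=1\quad(i\in S_0),\qquad P_{ij}=\zeta(i+j)\quad(i\notin S_0).
$$
If $i$ is treated and $j$ is a control, then $h\cdot(i+j)=1$. The treated–control block of $P$ therefore depends only on the bits indexed by $O=\{x:h\cdot x=1\}$.

*Step 2: the outcomes.* Let $E=\mathbb F_2^{2N}$ and $\eta=1/(2N)$. Apply Lemma S2(b) to the binary matrix $(p\cdot q)_{p,q\in E}$. We obtain outcomes $y(p),y'(q)$ and a gap $\tau=t_1-t_0\in[\gamma,1]$ with
$$
|w\{y(p),y'(q)\}-t_0-\tau(p\cdot q)|\le\eta .
$$
Let $e_i$ be the coordinate vectors of $\mathbb F_2^N$, and let $P_{\cdot j}$ be the $j$th column of $P$. Draw a uniform invertible linear map $G$ of $E$, independently of $\zeta$. Set
$$
p_i=G^{-\top}(e_i,0),\qquad q_j=G(P_{\cdot j},e_j),\qquad Y_i(1)=y(p_i),\qquad Y_j(0)=y'(q_j).
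$$
Each of the families $(p_i)$ and $(q_j)$ is linearly independent, and $p_i\cdot q_j=P_{ij}$. Hence $|W_{ij}-t_0-\tau P_{ij}|\le\eta$.

*Step 3: the information in the data.* Fix the treated set $S$ and the control set $S'$. The observed vectors define a surjection $\Phi:E\to\mathbb F_2^S$ by $\Phi x=(p_i\cdot x)_{i\in S}$. They also define an injection $\Psi:\mathbb F_2^{S'}\to E$ by $\Psi e_j=q_j$. These maps satisfy $\Phi\Psi=P_{SS'}$.

Let $(\Phi',\Psi')$ be any other such pair with the same product. We construct an invertible $G_0$ with $G_0\Psi=\Psi'$ and $\Phi'G_0=\Phi$.

First define $G_0$ on $\operatorname{im}\Psi$ by $G_0\Psi=\Psi'$. It maps $\operatorname{im}\Psi\cap\ker\Phi=\Psi(\ker P_{SS'})$ isomorphically onto $\operatorname{im}\Psi'\cap\ker\Phi'$. Extend that restriction to an isomorphism between $\ker\Phi$ and $\ker\Phi'$, which have equal dimension. The two definitions combine to give an isomorphism from $\Phi^{-1}(\operatorname{im}P_{SS'})$ onto $\Phi'^{-1}(\operatorname{im}P_{SS'})$ with the required identities. Finally, take a basis of a complement of $\operatorname{im}P_{SS'}$. Send a $\Phi$-preimage of each basis vector to a $\Phi'$-preimage of the same vector. This completes $G_0$.

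The pairs with a given product therefore form a single orbit. Since $G$ is uniform, $(\Phi,\Psi)$ is uniform on that orbit. Given the assignment, the law of the observed outcomes thus depends on $\zeta$ only through $\zeta|_O$. Conditionally on the assignment, the observed outcomes and $\zeta|_O$, the count
$$
\Xi=\sum_{x\ne0,\ x\notin O}\zeta(x)
$$
is binomial with parameters $N/2-1$ and $1/2$.

*Step 4: the lower bound.* Up to an error of at most $\eta$, the estimand equals
$$
t_0+\tau\Big\{\theta_N+\frac{1-\theta_N}{N-1}\sum_{x\ne0}\zeta(x)\Big\}.
$$
Under the conditioning in Step 3, the event $|\widetilde\lambda-\lambda|\le tN^{-1/2}$ confines $\Xi$ to an interval of length at most $4(tN^{1/2}+1)/\gamma$. Each atom of $\Xi$ has mass at most $(N/2-1)^{-1/2}$. The probability of the event, averaged over the random population, is therefore at most $4\sqrt2\,t/\gamma+o(1)$.

*Step 5: the scores.* Write $\bar\zeta=N^{-1}\sum_x\zeta(x)$. Up to errors of at most $2\eta=1/N$,
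$$
f_i=\tau(1-\bar\zeta)\{\mathbb 1(i\in S_0)-\theta_N\},\qquad
g_j=\tau\Big\{\theta_N\bar\zeta-\frac1N\sum_{i\in S_0}\zeta(i+j)\Big\}.
$$
If $\theta=0$, both expressions vanish. We then take $\mathcal P_N$ to be the support of the random population.

If $\theta>0$, Hoeffding's inequality and a union bound give $\bar\zeta\to1/2$ and $\max_j|g_j|\to0$ in probability. Hence
$$
N\operatorname{var}(L)=\frac{\|f-g\|^2}{N-1}=\frac{\tau^2\theta(1-\theta)}4+o_{\mathbb P}(1).
$$
Take $\mathcal P_N$ to be the part of the support where this quantity lies in $[\gamma^2\theta/16,\theta]$. That set has probability tending to one, so the bound of Step 4 holds for the average over it, and hence for the minimum. The theorem follows with $C_w=16/\gamma^2$. ∎

### S6 Proofs of Theorem 4 and Corollary 1

*Theorem 4.* The variance identities express the orthogonal projection of $L$ on the coordinates of $Z$. Also,
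$$
\widehat\lambda^*-\lambda-L^*=R-Z^\top(\widehat c-c^*).
$$
Fix a coordinate $k$, and let $a^{(k)}=(a_{ik})_{i\le N}$. Then
$$
\|a^{(k)}\|^2=\operatorname{cov}(Z_k,\alpha^\top a^{(k)})\le\kappa^{1/2}\|a^{(k)}\|,
$$
so $\|a^{(k)}\|^2\le\kappa$. The contribution of the treated arm to $\widehat c_k-c_k^*$ is
$$
\frac1N\sum_iu_ia_{ik}f_i+\frac1N\sum_i\alpha_ia_{ik}(\widehat f_i-f_i).
$$
The first term has second moment at most $\kappa^2/N^2=m^{-2}$. By the Cauchy–Schwarz inequality and Lemma S1, the second has second moment at most $B^2\kappa N^{-2}\,\mathbb E\|\widehat f-f\|^2\le Cm^{-2}$. The control arm is symmetric. Since $\mathbb EZ_k^2=1$,
$$
\mathbb E|Z^\top(\widehat c-c^*)|\le Cd_x/m. \tag{S2}
$$
Theorem 1 completes the proof. ∎

*Corollary 1.* Here $u=z$, $v=-z$ and $L=z^\top(f-g)/N$. Inequality (4) gives Condition 2, so Theorem 1 bounds $R$. The variance bound follows from (4) and the ridge identity
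$$
s^\top(\phi I+\rho XX^\top)^{-1}s=\min_c\{\|s-Xc\|^2/\phi+\|c\|^2/\rho\},\qquad\rho>0.
$$
For tame $w$, the bias is uniformly $o(N^{-1/2})$ by Theorems 1 and 2.

Suppose $w$ is not tame. For $N=2^n\ge4$, let $H$ be the Sylvester–Hadamard matrix. It is symmetric with entries $\pm1$, and satisfies $H^2=NI$ and $\operatorname{tr}H=0$. Take $X=(I+N^{-1/2}H)/2$. This is a projection of rank $N/2$, and $\xi^2\le3/4$. By (4),
$$
\mathbb E(z^\top Xz)\le\frac N2\cdot\frac3{4-\phi},\qquad\text{so}\qquad
\mathbb E(z^\top Hz)\le-\frac{1-\phi}{4-\phi}N^{3/2}.
$$
Lemma S2(b) provides a population with $W_{ij}$ within $1/N$ of $t_0+(t_1-t_0)(1+H_{ij})/2$. Since $Q=-z^\top Wz/N^2$,
$$
\mathbb EQ\ge\frac{\gamma(1-\phi)}{2(4-\phi)}N^{-1/2}-\frac1{\phi N}-\frac1N .
$$
By Lemma S1, the bias is not $o(N^{-1/2})$. ∎

### S7 Proofs of Proposition 2 and Theorem 5

*Proposition 2.* Define the fixed matrix $G=\mathbb E\{\operatorname{sign}(Q)\,uv^\top\}$, so that $\mathbb E|Q|=\langle W,G\rangle/N^2$. The Cauchy–Schwarz inequality gives $\|G\|\le\kappa$. By (S1), $\langle M,G\rangle\le B(\kappa N)^{1/2}\|M\|_F$ for every $M$. Hence $\|G\|_F\le B(\kappa N)^{1/2}$.

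Split $\widehat W$ after its first $m$ singular values. Use the operator norm bound for the first part and the Frobenius bound for the second. This gives
$$
\langle\widehat W,G\rangle/N^2\le B\widehat\delta\,m^{-1/2}.
$$
Let $M_{ij}=W_{ij}G_{ij}$, so that $\|M\|_F\le\|G\|_F$. Put
$$
\chi=\langle\widehat W-W,G\rangle/N^2=(\alpha^\top Mv+u^\top M\mathbf 1)/N^2 .
$$
By (S1), $\mathbb E|\chi|\le2B^2/m$. Together with Lemma S1, these bounds show that, for every realization of the weights,
$$
\mathbb E|R|\le B\widehat\delta\,m^{-1/2}+|\chi|+C/m .
$$
For $s\ge1$, Markov's inequality gives $|R|\le s\,\mathbb E|R|$ and $|\chi|\le s/m$ outside an event of probability $C/s$. Off that event, $m^{1/2}|R|\le Cs^2(\widehat\delta+m^{-1/2})$. Taking $t=Cs^2$ proves the tail bound, with the constant enlarged to cover smaller $t$.

If $w$ is tame, Lemma S2(a) places $\widehat W$ within Frobenius distance $B^2N\delta$ of a matrix of rank at most $K(\delta)$. Also, $\|\widehat W\|_F\le B^2N$. For $m\ge K(\delta)$, it follows that
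$$
\widehat\delta\le B^2\big[\{K(\delta)/m\}^{1/2}+2\delta\big].
$$
Since $\delta$ is arbitrary, $\widehat\delta\to0$ uniformly. ∎

*Theorem 5.* Proposition 2 and (S2) give $\widehat\lambda^*-\lambda=L^*+o_{\mathbb P}(m^{-1/2})$. Moreover, $\mathbb E(L^*)^2\le4/m$. All true and estimated scores lie in $[-1,1]$. By Lemma S1 and Condition 3,
$$
m|\widehat V(\widehat f,\widehat g)-\widehat V(f,g)|\le2m(2N)^{1/2}\|\Omega\|\big(\|\widehat f-f\|+\|\widehat g-g\|\big)=O_{\mathbb P}(m^{-1/2}).
$$
Since $m\widehat V(f,g)$ is bounded away from zero in probability, the conclusion follows. ∎
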